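# The Worst-Case Screening Time of the Iterative Sequential Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative sequential lasso (ISLasso) of Zhang, Wang, Zhang and Zhang adds at each step the feature with the largest ratio of score to partial information. This paper determines how many steps the rule may need to include all $s$ relevant features when the sparse eigenvalues of the standardized design lie in $[\rho,L]$. In the noiseless linear model, as $s\to\infty$ and then $\rho\to0$ with $L>1$ fixed, the worst case is $(4+o(1))L^{-1/L}\rho^{-2+1/L}s$ steps. The exponent depends on the upper eigenvalue bound and always exceeds that of the sequential lasso. For every restricted isometry constant in $(0,1)$, we also find the asymptotically exact worst-case number of irrelevant features that precede the first relevant one. For suitable polynomial rates of sparsity and signal strength, the lower bounds persist in ultra-high dimensional logistic and Poisson regression with extended BIC stopping. An upper bound of the same order holds in generalized linear models with bounded covariates, bounded true and fitted natural parameters, and a signal strength condition.

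**Keywords** Extended BIC, generalized linear model, lower bound, sequential lasso, Szegő–Kolmogorov formula, variable screening.

## 1 Introduction

When the number $p$ of features far exceeds the sample size $n$, a regression model is often built one feature at a time. Such a procedure is useful for screening if it collects all relevant features in few steps. We study this number of steps in the generalized linear model (GLM) with independent responses, densities $\exp\{y_i\theta_i-b(\theta_i)\}$ and $\theta=X\beta$. The design $X=(X_1,\dots,X_p)$ is deterministic, and the log-likelihood is

$$l_n(\beta)=n^{-1}\{Y^{\mathrm T}X\beta-\mathbf 1^{\mathrm T}b(X\beta)\}.$$

The relevant features form the set $T_*=\{j:\beta_j\ne0\}$, of size $s$.

The sequential lasso (Slasso) of Luo and Chen [1] adds the feature with the largest absolute score. Apart from ties, it is orthogonal matching pursuit (OMP). Zhang, et al. [2] proposed ISLasso as its extension to GLMs. Their rule adds the feature with the largest coefficient in a quadratic approximation of $l_n$, so it divides the score by the partial information. In the linear model this is also the statistic of conditional screening [3]. Theorem 3.2 of [2] states that the relevant features are selected first. It rests on their Condition C1, which, like the exact recovery condition of Tropp [4], requires the relevant features to outrank the others.

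For other greedy rules such a condition can be traded for extra steps. Screening consistency was proved for forward regression in [5] and for OMP in [6]. Suppose that the sparse eigenvalues lie in $[\rho,L]$, where $0<\rho<1<L$. By Zhang [7, Theorem 2.1], noiseless OMP includes $T_*$ within

$$k=\lceil 4s\rho^{-1}\ln(20L/\rho)\rceil \tag{1}$$

steps, provided the eigenvalue bounds hold for $k+s$ columns. Somani, et al. [8] showed that linear dependence on the condition number is necessary for OMP, and Wang and Shim [9] improved the constants for nearly orthogonal designs. We know of no corresponding upper or lower bound for the ISLasso rule.

We show that its worst case is governed by

$$d=d(\rho,L)=\rho^{\frac{L-1}{L-\rho}}\,L^{\frac{1-\rho}{L-\rho}}\in(\rho,1).$$

In the noiseless linear model ISLasso needs at most $(4+\rho)s/(\rho d)$ steps. For large $s$ this is attained up to an absolute constant, and the constant 4 is exact as $\rho\to0$, uniformly in $L$. For fixed $L$ the worst case is therefore

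$$(4+o(1))\,L^{-1/L}\rho^{-2+1/L}\,s, \tag{2}$$

which exceeds (1) by a power of $1/\rho$. We also determine the waiting time for the first relevant feature over a range of $(\rho,L)$, and we extend the upper bound on the number of steps and both lower bounds to GLMs under the conditions of Theorems 3.4 and 4.5.

The rule favors features that are well predicted by those already selected, although they improve the fit very little. By the Szegő–Kolmogorov formula [10], $d$ is the least one-step prediction variance of a unit-variance stationary sequence with spectral density in $[\rho,L]$. The main difficulty is to construct a nearly extremal sequence that ISLasso is forced to traverse in order.

Section 2 describes the procedure. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Feature Screening Procedure

For a set $T$, let $X(T)$ be the corresponding submatrix and $\widehat\beta(T)$ the maximum likelihood estimate supported on $T$. Let $\Sigma$ be the diagonal matrix with entries $b''(X\widehat\beta(T))$. For $j\notin T$, the score, partial information and *index* of feature $j$ are

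$$U(T,j)=\frac{X_j^{\mathrm T}\{Y-b'(X\widehat\beta(T))\}}{n},\quad I(T,j)=\min_u\frac{\|\Sigma^{1/2}(X_j-X(T)u)\|^2}{n},\quad \eta(T,j)=\frac{|U(T,j)|}{I(T,j)}.$$

The index is the absolute coefficient of $X_j$ when the quadratic approximation of $l_n$ at $\widehat\beta(T)$ is maximized over $T\cup\{j\}$.

**Step 0** Set $T_0=\emptyset$.

**Step 1** Choose $j_h\notin T_h$ with the largest index, breaking ties arbitrarily. Put $T_{h+1}=T_h\cup\{j_h\}$ and refit.

**Step 2** Repeat Step 1 until the extended BIC [11] first increases. For a fixed $\gamma\ge0$, it is

$$\mathrm{EBIC}(T)=-2nl_n(\widehat\beta(T))+|T|\ln n+2\gamma\ln\binom p{|T|}.$$

Two conventions are involved in reading [2]. First, we take its inner iteration to return $\widehat\beta(T_{h+1})$ with $j_h$ held fixed. The remark after Theorem 4.3 treats reselection of $j_h$. Second, the denominator printed in [2, Equation (12)] contains the weighted residual matrix three times instead of once. With the same normalization it equals $I(T,j)$ in the linear model. In general it differs by a factor between $(\min_i\Sigma_{ii})^2$ and $(\max_i\Sigma_{ii})^2$, which is asymptotically constant in our examples.

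Letting the path run regardless of Step 2, define

$$N=\min\{h:T_*\subset T_h\},\qquad F=\max\{h:T_h\cap T_*=\emptyset\}.$$

Write $x_j=X_j/\sqrt n$ and assume $\|x_j\|=1$. Let $\widetilde x_j$ be the residual of $x_j$ after projection on the features in $T_h$, and put $d_h=\|\widetilde x_{j_h}\|^2$. Let $\beta^h$ be the restriction of $\beta$ to $T_*\setminus T_h$.

In the *noiseless linear model* the response is $y=\sum_j\beta_jx_j$. If $r_h$ is its residual on $T_h$, then

$$\eta(T_h,j)=|\langle x_j,r_h\rangle|/\|\widetilde x_j\|^2.$$

The next proposition adapts a standard estimate for greedy algorithms [12].

**Proposition 2.1** *In the noiseless linear model, $\Delta_h=\|r_h\|^2$ satisfies $\Delta_h-\Delta_{h+1}\ge d_h\Delta_h^2/\|\beta^h\|_1^2$ for $h<N$.*

*Proof* Since $\Delta_h=\sum_{j\in T_*\setminus T_h}\beta_j\langle x_j,r_h\rangle$, some absolute score is at least $\Delta_h/\|\beta^h\|_1$. As $\|\widetilde x_j\|\le1$, so is the largest index. Finally, $\Delta_h-\Delta_{h+1}=d_h\,\eta(T_h,j_h)^2$. ∎

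## 3 Theoretical Properties

Fix $0<\rho<1<L$ and $\nu\ge1$, and put $\bar s=\lceil8\nu^4s/(\rho d)\rceil$. We use the following conditions.

**A1** The $x_j$ are unit vectors, and the Gram matrix of any $\bar s$ or fewer of them has its eigenvalues in $[\rho,L]$.

**A2** The entries of $X$ are uniformly bounded, $s=O(n^c)$, $\ln p=O(n^\kappa)$ and $\min_{j\in T_*}|\beta_j|\ge c_0n^{-\tau}$. Here $c_0,\kappa>0$, $c,\tau\ge0$ and $c+\kappa+2\tau<1$.

**A3** There is a compact interval $\Theta$, interior to the natural parameter space, with $0<\max_\Theta b''\le\nu\min_\Theta b''$. It contains the entries of $X\beta$. With probability tending to 1, the fits $\widehat\beta(T_h)$ exist for $h\le\min(\bar s,p)$ and $\Theta$ contains the entries of $X\widehat\beta(T_h)$.

These play the roles of Conditions C3, C2 and C5 in [2]. Nothing corresponding to C1 is assumed. In the noiseless linear model we use only A1, with $\nu=1$.

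A single $d_h$ can be of order $\rho$. The first proposition shows that the average cannot fall below $d$.

**Proposition 3.1** *Under A1, $\sum_{h<H}d_h\ge Hd$ for $H\le\bar s$.*

*Proof* The product $\prod_{h<H}d_h$ is the determinant of the Gram matrix of $T_H$, whose eigenvalues have mean 1. By concavity, each eigenvalue $x$ satisfies

$$\ln x\ge\frac{(L-x)\ln\rho+(x-\rho)\ln L}{L-\rho}.$$

Summing gives $\prod_{h<H}d_h\ge d^H$. The arithmetic–geometric mean inequality completes the proof. ∎

**Proposition 3.2** *Assume A1, and let $H\le N$, $H+s\le\bar s$ and $\rho_0,c_1>0$. Suppose that numbers $\Delta_0,\dots,\Delta_H$ satisfy*

$$\Delta_h\ge\rho_0\|\beta^h\|^2\quad(h\le H,\ h<N),\qquad \Delta_h-\Delta_{h+1}\ge\frac{c_1d_h\Delta_h^2}{\|\beta^h\|_1^2}\quad(h<H).$$

*Then $Hd\le s\{1+4/(c_1\rho_0)\}$.*

*Proof* Let $v_1,\dots,v_s$ be the absolute nonzero coefficients in order of entry, with those outside $T_H$ placed last. Put $B_k=\sum_{i\ge k}v_i$, $Q_k=\sum_{i\ge k}v_i^2$ and $k(h)=1+|T_h\cap T_*|$. If $h<H$ and $j_h$ is irrelevant, then $\Delta_{h+1}\ge\rho_0Q_{k(h)}>0$, and

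$$c_1d_h\le B_{k(h)}^2\Big(\frac1{\Delta_{h+1}}-\frac1{\Delta_h}\Big)\le\sum_{k\ge k(h)}2v_kB_k\Big(\frac1{\Delta_{h+1}}-\frac1{\Delta_h}\Big).$$

Fix $k$ and consider such steps with $k(h)\le k$. Their intervals $(1/\Delta_h,1/\Delta_{h+1})$ are disjoint and lie in $(0,1/(\rho_0Q_k))$. Hence

$$\sum_{h<H,\ j_h\notin T_*}d_h\le\frac2{c_1\rho_0}\sum_{k=1}^sv_kC_k,\qquad C_k=B_k/Q_k.$$

We bound the sum by Elliott's argument for Hardy's inequality [13]. Set $C_{s+1}=0$. From $v_k=C_kQ_k-C_{k+1}Q_{k+1}$ and $v_k^2=Q_k-Q_{k+1}$ we get

$$2v_kC_k-v_k^2C_k^2=C_k^2Q_k-C_{k+1}^2Q_{k+1}+(C_k-C_{k+1})^2Q_{k+1}.$$

Summing yields $\sum(v_kC_k)^2\le2\sum v_kC_k$. By the Cauchy–Schwarz inequality, $\sum v_kC_k\le2s$. The relevant steps contribute at most $s$ to $\sum d_h$, and Proposition 3.1 gives the result. ∎

**Theorem 3.3** *In the noiseless linear model under A1,*

$$N\le\frac{(4+\rho)s}{\rho d},\qquad F\le\frac{s}{d}\big(\rho^{-1/2}-L^{-1/2}\big)^2.$$

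*Proof* If either bound fails, let $H$ be the least integer above it. Then $H+s\le\bar s$. For $N$, Propositions 2.1 and 3.2 with $\rho_0=\rho$ and $c_1=1$ give a contradiction.

For $F$, normalize $\|\beta\|=1$, so that $\|\beta\|_1^2\le s$. Propositions 2.1 and 3.1 give $Hd\le s(1/\Delta_H-1/\Delta_0)$. Let $G$ be the Gram matrix of $y$ and the features in $T_H$. Its spectrum lies in $[\rho,L]$, so $\rho LG^{-1}\preceq(\rho+L)I-G$. Also $G_{11}=\Delta_0$ and $(G^{-1})_{11}=1/\Delta_H$. As in the inequality of Shisha and Mond [14],

$$\frac1{\Delta_H}-\frac1{\Delta_0}\le\frac1\rho+\frac1L-\frac{\Delta_0}{\rho L}-\frac1{\Delta_0}\le\big(\rho^{-1/2}-L^{-1/2}\big)^2,$$

which is again a contradiction. ∎

**Theorem 3.4** *Consider a GLM satisfying A1–A3, and let $\epsilon>0$. With probability tending to 1,*

$$N\le(1+\epsilon)\frac{(4\nu^4+\rho)s}{\rho d},$$

*and EBIC decreases at each of the first $N$ steps.*

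*Proof* We may take $\epsilon\le1/5$. Let $w_-$ and $w_+$ be the minimum and maximum of $b''$ on $\Theta$. A Chernoff bound and a union bound give

$$\|l_n'(\beta)\|_\infty\le Cn^{(\kappa-1)/2} \tag{3}$$

with probability tending to 1. We work on this event and the event in A3. Redefine $b$ outside $\Theta$ so that $w_-\le b''\le w_+$ everywhere. The fits remain stationary points, hence maximizers, and the path is unchanged.

Put $\Delta_h=2\{l_n(\beta)-l_n(\widehat\beta(T_h))\}$. Let $h<N$ with $h+s\le\bar s$, and write $u=\widehat\beta(T_h)-\beta$ and $E=\|Xu\|^2/n$. Then $E\ge\rho\|u\|^2$ and $\|u\|\ge\|\beta^h\|\ge c_0n^{-\tau}$. By (3) and A2, $|l_n'(\beta)^{\mathrm T}u|=o(E)$ uniformly in $h$. Taylor expansion at $\beta$ gives

$$(w_--o(1))E\le\Delta_h\le(w_++o(1))E.$$

Let $g=\max_j|U(T_h,j)|$. Expansion at $\widehat\beta(T_h)$ gives

$$g\|\beta^h\|_1\ge\tfrac12(\Delta_h+w_-E)\ge(\nu^{-1/2}-o(1))\Delta_h.$$

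Since $w_-\|\widetilde x_j\|^2\le I(T_h,j)\le w_+$, the selected feature has $|U(T_h,j_h)|\ge gd_h/\nu$. Moving the fit in the direction $\widetilde x_{j_h}$ shows that

$$\Delta_h-\Delta_{h+1}\ge\frac{U(T_h,j_h)^2}{w_+d_h}\ge\frac{1-o(1)}{\nu^3w_+}\cdot\frac{d_h\Delta_h^2}{\|\beta^h\|_1^2}. \tag{4}$$

Thus Proposition 3.2 applies with $c_1\rho_0\ge(1-o(1))\rho/\nu^4$, and the bound on $N$ follows as in Theorem 3.3.

Finally, $d_h\ge\rho$ and $\|\beta^h\|^2\ge c_0n^{-\tau}\|\beta^h\|_1$. By (4), each step lowers $-2nl_n$ by at least a constant times $n^{1-2\tau}$. The penalty rises by at most $\ln n+2\gamma\ln p=o(n^{1-2\tau})$. ∎

## 4 Worst-Case Study

Let $N^*(s,\rho,L)$ and $F^*(s,\rho,L)$ be the largest values of $N$ and $F$ over all noiseless linear models that satisfy A1.

### 4.1 Design of the Features

The irrelevant features will form a moving average sequence. We use the Fejér–Riesz theorem [10] in the following form. An even, strictly positive trigonometric polynomial $f$ of degree at most $m$ equals $|A(e^{i\omega})|^2$ for a unique real polynomial $A$ of degree at most $m$ with $A(0)>0$ and no zero in the closed unit disc. This *factor* depends continuously on $f$, and $\ln A(0)^2$ is the mean of $\ln f$. We write $\|A\|_2$ for the Euclidean norm of the Taylor coefficients.

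**Lemma 4.1** *Let $\rho<\phi<L$, $\phi d<1$ and $\epsilon>0$. There is a real polynomial $A(\zeta)=\sum_{l=0}^ma_l\zeta^l$ with $\rho<|A|^2<L$ on the closed unit disc,*

$$\|A\|_2=1,\qquad0<a_0<\sqrt d+\epsilon,\qquad|A(1)-\sqrt\phi|<\epsilon,$$

*and, setting $a_l=0$ for $l>m$,*

$$a_0|a_i+\dots+a_k|<a_0^2+\dots+a_k^2\qquad(0\le i\le k,\ k\ge1). \tag{5}$$

*Proof* We start from a nearly extremal spectral density, flatten the partial sums of its factor, and then adjust the value at 1.

*Step 1.* Take an even function with the two values $\rho$ and $L$ and with mean 1. Its logarithm has mean $\ln d$. Its Fejér means have mean 1, take values in $(\rho,L)$ and converge to it almost everywhere. The factor $A_0$ of a sufficiently late Fejér mean therefore has $\|A_0\|_2=1$, and $\alpha=A_0(0)$ satisfies

$$\alpha<\sqrt d+\epsilon/2,\qquad\alpha\max(\alpha,\sqrt\phi)<1. \tag{6}$$

Apply the maximum principle to $A_0$ and $1/A_0$. It shows that $A_0$ maps the closed disc into a closed annulus $\Omega\subset\{\rho<|w|^2<L\}$ centered at 0. Enlarge $\Omega$ to contain $\sqrt\phi$. Below, $\delta>0$ is small in terms of the quantities chosen so far.

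*Step 2.* For $0<t<1$, put $u_t(\zeta)=(1-t)/(1-t\zeta)$. On the closed disc $\mathrm{Re}(1/u_t)\ge1$, so $|u_t-\frac12|\le\frac12$. Also $u_t(1)=1$, and $\|u_t\|_2\to0$ as $t\to1$. Define

$$B(\zeta)=\frac{2\zeta-1}{2-\zeta},\qquad\psi=\zeta B^M(1-u_t),\qquad A_1=A_0(\psi)-2\delta\zeta.$$

Then $|\psi|\le1$ on the disc, $A_1(0)=\alpha$ and $A_1(1)=\alpha-2\delta$.

The function $\zeta B^M$ vanishes at 0 and has modulus 1 on the circle. Its powers are thus orthonormal, and $\|A_0(\zeta B^M)\|_2=1$. Since $A_0$ is Lipschitz on the disc, we can fix $t$ so that $|\|A_1\|_2-1|\le3\delta$ for every $M$.

The Taylor coefficients of $B^M$ tend to 0 uniformly as $M\to\infty$. Indeed, the phase of $B(e^{i\omega})$ has derivative $3/(5-4\cos\omega)$, so its second derivative vanishes only at $0$ and $\pi$. Remove arbitrarily small neighborhoods of these two points. By van der Corput's second derivative test [15], the rest of each Fourier integral is $O(M^{-1/2})$, uniformly in the frequency.

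The partial sums $S_k$ of the coefficients of $A_1$ have generating function $A_1/(1-\zeta)$. Now $(A_0(\psi)-\alpha)/(1-\zeta)$ is a finite linear combination of the functions

$$B^{lM}\cdot\frac{\zeta^l(1-u_t)^l}{1-\zeta},\qquad l\ge1.$$

Each second factor is independent of $M$ and analytic beyond the closed disc, so its coefficients are summable. The coefficients of the products therefore tend to 0 uniformly. For large $M$ we obtain

$$S_0=\alpha,\qquad\alpha-3\delta\le S_k\le\alpha-\delta\quad(k\ge1). \tag{7}$$

With $S_{-1}=0$, this gives $|S_k-S_{i-1}|<\alpha$ for $0\le i\le k$ and $k\ge1$. Hence the coefficients of $A_1$ satisfy (5).

*Step 3.* Put $A_2=A_1+(\sqrt\phi-\alpha)u_{t'}$ and let $t'\to1$, so that $\|A_2-A_1\|_2\to0$. On a fixed neighborhood of 1 in the closed disc, $A_2$ is within $3\delta$ of $\alpha+(\sqrt\phi-\alpha)u_{t'}$. The latter lies in the disc whose diameter joins $\alpha$ and $\sqrt\phi$, which is contained in $\Omega$. Off that neighborhood $u_{t'}\to0$ uniformly. So all values of $A_2$ on the closed disc are eventually within $3\delta$ of $\Omega$. Moreover, $A_2(1)=\sqrt\phi-2\delta$.

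Fix $k_0$ such that the coefficients of $A_1$ up to order $k_0$ have norm above $1-4\delta$. For $k\le k_0$, the finitely many inequalities (5) pass from $A_1$ to $A_2$ by continuity. The partial sums for $A_2$ are $S_k+(\sqrt\phi-\alpha)(1-t'^{\,k+1})$, and by (7) they lie in $(0,\max(\alpha,\sqrt\phi)]$. For $k>k_0$, the left side of (5) is thus at most $\alpha\max(\alpha,\sqrt\phi)+o(1)$, while the right side exceeds $(1-4\delta)^2$. By (6), inequality (5) holds for small $\delta$.

Finally, truncate the Taylor series of $A_2$ at a high order and divide by the norm, which is $1+O(\delta)$. Both operations preserve (5), and the other assertions hold when $\delta$ is small. ∎

The first feature has no predecessors, so the sequence must enter its stationary regime gradually.

**Lemma 4.2** *For $A$ as in Lemma 4.1, there are $t_0$, $\Lambda_0$, $\vartheta<1$ and $[\rho',L']\subset(\rho,L)$ with the following property. For every $J$ there is an upper triangular $J\times J$ matrix $R$, with unit columns, positive diagonal and bandwidth $m$, such that:*

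(i) *$R_{ij}=a_{j-i}$ for $i\le j$ and $j>t_0$, and the spectrum of $R^{\mathrm T}R$ lies in $[\rho',L']$.*

(ii) *Let $z_t\ge z_{t+1}\ge\dots\ge z_J\ge0$. If $t\le t_0$, assume also that $z_t\ge\Lambda_0z_{t+1}$. Then*

$$\frac{\big|\sum_{i=t}^jR_{ij}z_i\big|}{\sum_{i=t}^jR_{ij}^2}\le\vartheta\,\frac{z_t}{R_{tt}}\qquad(j>t). \tag{8}$$

*Proof* For $0\le u\le1$, let $a_l(u)$ be the coefficients of the factor of $1-u+u|A|^2$. They have norm 1, and $a_0(u)^2>\rho$. Put

$$R_{ij}=a_{j-i}(u_j),\qquad u_j=\min\{1,(j-m)_+/(t_0-m)\}.$$

The first $m$ columns are coordinate vectors and the others are not truncated, so all columns have unit length.

Let $G=R^{\mathrm T}R$ and fix an integer $W>m$. As $t_0\to\infty$, each principal block of $G$ on at most $W$ consecutive indices is uniformly close to a Toeplitz matrix with symbol $1-u+u|A|^2$. Its spectrum is therefore within $o(1)$ of $[\min|A|^2,\max|A|^2]$.

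Average the block diagonal parts of $G$ over the $W$ shifts of a partition into intervals of length $W$. The result has entries $(1-|i-j|/W)G_{ij}$ and obeys the same spectral bounds. It differs from $G$ by at most $m(m+1)/W$ in norm. Taking $W$ and then $t_0$ large proves (i).

Let $t>t_0$. The vector $(z_t,\dots,z_j)$ is $z_t$ times a convex combination of vectors $(1,\dots,1,0,\dots,0)$. So (8) follows from (5), which contains only finitely many distinct inequalities.

Let $t\le t_0$. The terms with $i>t$ contribute at most $\sqrt{m+1}\,z_t/(\Lambda_0\rho)$ to the left side of (8). The term $i=t$ vanishes unless $j-t\le m$. In that case, for large $t_0$, it contributes at most

$$\frac{z_t|R_{tj}|}{R_{tj}^2+R_{jj}^2}\le\frac{z_t}{2R_{jj}}\le\frac{2z_t}{3R_{tt}}.$$

Since $R_{tt}\le1$, a large $\Lambda_0$ gives (8). ∎

Both examples use three further observations. From now on $A$ and $t_0$ are fixed and $s\to\infty$.

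**Groups.** Given a vector $v$, take new orthonormal vectors $o_1,\dots,o_k$, orthogonal to everything else, with mean $\bar o$. The *group of size $k$ on $v$* consists of the features $o_i-\bar o+v/\sqrt k$. With coefficients $1/\sqrt k$ they sum to $v$. Coefficient vectors with sum zero are mapped isometrically into the span of the $o_i$. In computing a Gram spectrum we may thus replace the group by $v$, apart from eigenvalues equal to 1. Until one of its members is selected, each member has index $(1+O(1/k))|\langle v,r\rangle|/\sqrt k$, where $r$ is the current residual. Equal coefficients on symmetric features also underlie the example for OMP in [16].

**Slowly varying vectors.** Call a unit vector $v\in\mathbb R^J$ *slowly varying* if $\|v\|_\infty\to0$ and $\sum_t(v_t-v_{t+1})^2\to0$. Since $R$ is banded and Toeplitz outside boundedly many columns, both $Rv$ and $R^{\mathrm T}v$ equal $A(1)v+o(1)$. If $\Pi$ projects on boundedly many orthonormal vectors of this kind, then in operator norm

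$$R=A(1)\Pi+\Pi^\perp R\Pi^\perp+o(1). \tag{9}$$

On the range of $\Pi^\perp$, the squared singular values of the second term lie within $o(1)$ of $[\rho',L']$.

**Standardization.** Our features have length $1+O(1/s)$. Standardizing them changes indices and eigenvalues by factors $1+O(1/s)$. Every comparison below has a fixed margin, so we may ignore this.

### 4.2 Linear Regression

**Theorem 4.3** (First relevant feature) *For all $0<\rho<1<L$,*

$$\liminf_{s\to\infty}\frac{F^*(s,\rho,L)}s\ge\frac{(\rho^{-1/2}-1)^2}d.$$

*If $d(\rho+L-\sqrt{\rho L})<1$, then*

$$\lim_{s\to\infty}\frac{F^*(s,\rho,L)}s=\frac{(\rho^{-1/2}-L^{-1/2})^2}d.$$

*This condition holds whenever $\rho+L\le2$, and for each $L$ when $\rho$ is small.*

*Proof* Choose $\rho<\rho_1<L_1<L$ and put

$$D_0=\sqrt{\rho_1L_1},\qquad\phi=\rho_1+L_1-D_0,\qquad D_\infty=\rho_1L_1/\phi.$$

Then $\Gamma=1/D_\infty-1/D_0=(\rho_1^{-1/2}-L_1^{-1/2})^2$. Suppose that $\phi d<1$, and take $A$ from Lemma 4.1 with a small $\epsilon$.

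*Construction.* Let $a=(1+\epsilon)a_0^2$, $J_0=\lfloor s\Gamma/a\rfloor$ and $J=t_0+J_0$. For $1\le i\le J_0$, put $D_i=(1/D_0+ia/s)^{-1}$. With a large constant $\Lambda$, define

$$z_t=\frac{\Lambda^{t_0+1-t}}{\sqrt s}\quad(t\le t_0),\qquad z_{t_0+i}=\sqrt{D_{i-1}-D_i}=\sqrt{\frac{aD_{i-1}D_i}s}.$$

Let $e_1,\dots,e_J,e'$ be orthonormal. The irrelevant features are $x_j=\sum_iR_{ij}e_i$. The relevant features form a group of size $s$ on the response

$$y=\sum_{t\le J}z_te_t+\sqrt{D_{J_0}}\,e'.$$

*The path.* Suppose that $x_1,\dots,x_{t-1}$ have been selected. They span the same space as $e_1,\dots,e_{t-1}$. The index of $x_t$ is $z_t/R_{tt}$. By (8), each later irrelevant feature has an index at most $\vartheta$ times as large. Each relevant feature has index $(1+o(1))\|r\|^2/\sqrt s$.

If $t\le t_0$, then $\|r\|^2\le D_0+o(1)$, whereas $z_t/R_{tt}\ge\Lambda/\sqrt s$. If $t=t_0+i$, then $\|r\|^2=D_{i-1}$, whereas $z_t/a_0=(\sqrt{1+\epsilon}+o(1))D_{i-1}/\sqrt s$. In both cases $x_t$ is selected. Hence $F=J$.

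*The spectrum.* The vector $z$ is decreasing, $z_1=O(s^{-1/2})$ and $\|z\|^2\to D_0-D_\infty>0$. So $z/\|z\|$ is slowly varying. By (9), it remains to consider the pair $y$ and $A(1)\sum_tz_te_t/\|z\|$. Their Gram matrix tends to

$$\begin{pmatrix}D_0&A(1)\sqrt{D_0-D_\infty}\\A(1)\sqrt{D_0-D_\infty}&A(1)^2\end{pmatrix}.$$

With $\sqrt\phi$ in place of $A(1)$, this matrix has trace $\rho_1+L_1$ and determinant $\rho_1L_1$. For small $\epsilon$ and large $s$, the whole Gram spectrum therefore lies in a fixed compact subinterval of $(\rho,L)$.

Letting $\epsilon\to0$ gives $\liminf F^*/s\ge\Gamma/d$. The choice $L_1=1$ always has $\phi<1$, and $\rho_1\downarrow\rho$ gives the first assertion. Under the stated condition we may also let $L_1\uparrow L$, which matches Theorem 3.3.

For fixed $L$ we have $d\to0$ as $\rho\to0$, so the condition holds for small $\rho$. If $\rho+L\le2$, then $w=(L-1)/(L-\rho)\le1/2$. Put $x=w(\sqrt L-\sqrt\rho)^2>0$. Using $w\rho+(1-w)L=1$, we get

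$$d=(\sqrt{\rho L})^{2w}L^{1-2w}\le2w\sqrt{\rho L}+(1-2w)L=1-x,$$

$$\rho+L-\sqrt{\rho L}=1+x-(1-2w)(\sqrt{\rho L}-\rho)\le1+x.$$

The product is less than 1. ∎

In particular, for a restricted isometry constant $\delta\in(0,1)$,

$$\lim_{s\to\infty}\frac{F^*(s,1-\delta,1+\delta)}s=\frac{2(1-\sqrt{1-\delta^2})}{(1-\delta^2)^{3/2}}.$$

This is about $0.78$, $3.70$ and $65.6$ for $\delta=0.6$, $0.8$ and $0.96$.

**Remark** The inner iteration of [2] can be read as recomputing the maximizer after the update, by their Proposition 2.2. In the noiseless model the incumbent then keeps its index. A competitor receives $|\langle x_j,r_{h+1}\rangle|/\|\widetilde x_j\|^2$, with $\widetilde x_j$ still taken relative to $T_h$. This is at most its index at the next step. The winning indices above decrease strictly, so the first $J-1$ choices are unchanged. The lower bounds of Theorem 4.3 thus hold under this reading too.

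To reach the constant 4, we alternate blocks of irrelevant features with groups of relevant ones. Each group raises the scores of the block that follows it.

**Theorem 4.4** (All relevant features) *For all $0<\rho<1<L$,*

$$\frac1{16\rho d}\le\liminf_{s\to\infty}\frac{N^*(s,\rho,L)}s\le\limsup_{s\to\infty}\frac{N^*(s,\rho,L)}s\le\frac{4+\rho}{\rho d}.$$

*For each $\epsilon>0$ there is $\rho_\epsilon>0$ such that $1/16$ may be replaced by $4-\epsilon$ for all $\rho<\rho_\epsilon$ and all $L>1$.*

*Proof* The upper bound is Theorem 3.3. The first lower bound follows from Theorem 4.3 if $\rho\le1/4$, and from $N\ge s$ and $d>\rho$ otherwise. We prove the last assertion.

*Construction.* Fix $0<\lambda<1/4$ and an integer $K\ge1$. Put

$$\mu=\lambda^{-1/2},\quad q=\frac{1-\lambda^2/2}{1+\lambda},\quad\chi=\frac12+2\lambda,\quad\sigma^2=(1+2\lambda)\rho,\quad K_0=\frac{1+q}{1-q}.$$

Then $1/2<q<1$ and $\chi<1$. We take $\rho$ small in terms of $\lambda$ and $K$ only, so that in particular $\sigma^2\mu^2\le1/2$. Lemma 4.1 with $\phi=\sqrt\rho$ gives $A$ with $a_0^2\le(1+\lambda)d$ and $\frac12\rho^{1/4}\le A(1)\le2\rho^{1/4}$. Let

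$$s_0=\lfloor s/(K+K_0)\rfloor,\qquad J_0=\lfloor s_0/(\chi\sigma a_0)^2\rfloor,\qquad J=t_0+KJ_0.$$

Split $\{t_0+1,\dots,J\}$ into consecutive blocks $I_1,\dots,I_K$ of length $J_0$. Take orthonormal $e_1,\dots,e_J$ and put $E_k=J_0^{-1/2}\sum_{t\in I_k}e_t$. Let $E_k$ for $k>K$, and $e_k'$ for $k\ge1$, be further orthonormal vectors. Set $e_0'=0$ and define

$$g_k=E_k-\mu e_{k-1}',\qquad v_l=\sigma\Big(\mu e_l'+\lambda\sum_{k\le l}g_k\Big),\qquad c_l=(1-q)q^l.$$

Since $1-q-\lambda q=\lambda^2/2$,

$$\sum_{l\ge1}c_lv_l=\sigma\lambda\sum_{k\ge1}q^k\Big(E_k+\frac{e_k'}{2\mu}\Big). \tag{10}$$

Combine the tail into $v_*=c_*^{-1}\sum_{l>K}c_lv_l$, where $c_*^2=\sum_{l>K}c_l^2=q^{2K+2}/K_0$. Let $z^0=s^{-1/2}\sum_{t\le t_0}\Lambda^{t_0+1-t}e_t$, with $\Lambda$ a large constant.

The relevant features are $K$ groups of size $s_0$ on $v_1+z^0/c_1,v_2,\dots,v_K$, and a last group of size $s-Ks_0\ge K_0s_0$ on $v_*$. With group weights $c_1,\dots,c_K,c_*$, the response is $z^0$ plus (10). The irrelevant features are

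$$x_j=\sum_iR_{ij}\widehat e_i,\qquad\widehat e_i=e_i\ \ (i\le t_0),\qquad\widehat e_i=e_i-\mu J_0^{-1/2}e_{k-1}'\ \ (i\in I_k).$$

*The path.* We show by induction that ISLasso selects $x_1,\dots,x_{t_0}$, then block 1, group 1, block 2, group 2, and so on through block $K$. The irrelevant features enter in their natural order.

At any point of this path, let $x_t$ be the next irrelevant feature and put $z_i=\langle\widehat e_i,r\rangle$. Then $z_i=0$ for $i<t$. The vectors $e_i$ with $i\ge t$ are orthogonal to all selected features, so $\|\widetilde x_j\|^2\ge\sum_{i\ge t}R_{ij}^2$. Hence $x_t$ has index at most $|z_t|/R_{tt}$, with equality when it is the turn of $x_t$. Whenever the $z_i$ satisfy the hypothesis of Lemma 4.2(ii), (8) bounds the indices of the later irrelevant features.

Consider round $k$, which consists of block $k$ and group $k$. At its start the residual is the part of the right side of (10) with summation index at least $k$. Later, let $\omega$ be the fraction of block $k$ not yet selected, and let $\xi$ be the fraction of the $e_k'$ component that has been removed. In units of $\sigma\lambda q^k/\sqrt{J_0}$, the values $z_i$ for $i\ge t$ are

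$$1\ \text{ on }I_k,\qquad q-\tfrac12+\tfrac\xi2\ \text{ on }I_{k+1},\qquad q^{l-k-1}(q-\tfrac12)\ \text{ on }I_l\quad(l>k+1). \tag{11}$$

For $0\le\xi\le1$ they are positive and nonincreasing.

This also settles the first $t_0$ steps. There $z_i$ is given by $z^0$ for $t\le i\le t_0$, and by (11) with $k=1$ and $\xi=0$ afterwards. So Lemma 4.2 applies for large $\Lambda$. The index of $x_t$ is at least $\Lambda/\sqrt s$, while relevant indices are at most $(C+o(1))/\sqrt s$ with $C$ independent of $\Lambda$.

In round $k$, measure scores and indices in units of $\sigma^2\lambda q^k/\sqrt{s_0}$. From (10) and (11), the value of $\langle v_l,r\rangle/\sqrt{s_0}$ for $l>k$ is

$$\lambda\omega+\frac{\lambda\xi}2+\frac{q^{l-k}}2+\gamma_0(1-q^{l-k}),\qquad\gamma_0=\frac{\lambda(q-1/2)}{1-q}.$$

Since $1-q>\lambda q$, we have $0<\gamma_0<1/2$. Members of later groups therefore have positive scores at most

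$$\lambda\omega+\lambda\xi/2+\gamma_1,\qquad\gamma_1=q/2+\gamma_0(1-q)<1/2. \tag{12}$$

This includes the last group, because $\sum_{l>K}c_l=c_*\sqrt{K_0}$ and its size is at least $K_0s_0$.

While block $k$ is being selected, $\xi=0$ and the members of group $k$ have score $1/2+\lambda\omega$. The index of $x_t$ is $\chi+o(1)$, and $\chi>1/2+\lambda$. So the block is completed in order.

After that, the residuals of the members of group $k$ are $o_i-\bar o+\sigma\mu e_k'/\sqrt{s_0}$. Their Gram matrix is $I-(1-\sigma^2\mu^2)\mathbf 1\mathbf 1^{\mathrm T}/s_0$, and each has score $1/2$. Suppose that a fraction $\alpha$ of them has been selected. Solving the equicorrelated normal equations gives

$$\xi=\frac{\alpha\sigma^2\mu^2}{1-\alpha+\alpha\sigma^2\mu^2},$$

and each remaining member has score

$$\frac1{2(1-\alpha+\alpha\sigma^2\mu^2)}=\frac12\Big(1-\xi+\frac\xi{\sigma^2\mu^2}\Big)\ge\frac{1+\xi}2.$$

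Its index is at least $1-o(1)$ times this score. The other changes in $r$ lie in the span of this group's $o_i$ and do not affect other features. By (11), irrelevant indices are at most $(\chi+o(1))(1+\xi)/2$. By (12), later groups have indices at most $(\max(2\gamma_1,\lambda)+o(1))(1+\xi)/2$. So the group is completed. The selected span then contains $e_k'$, and round $k+1$ starts as described.

*The spectrum.* The normalized indicators of the blocks are slowly varying. The map $u\mapsto\sum u_i\widehat e_i$ sends them to $g_1,\dots,g_K$. On their orthogonal complement it is an isometry whose range is orthogonal to all $E_k$ and $e_k'$. By (9), and since $\|z^0\|\to0$, it suffices to consider the vectors

$$V=A(1)\sum_{k\le K}u_kg_k+\sum_{l\in\{1,\dots,K,*\}}w_lv_l.$$

Below, $C$ and $C'$ depend only on $\lambda$ and $K$. Clearly $\|V\|^2\le C\sqrt\rho\,(\|u\|^2+\|w\|^2)$, and $C\sqrt\rho<1<L$ for small $\rho$.

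For the lower bound, put $p_l=(e_l'+\mu E_{l+1})/\sqrt{1+\mu^2}$. These vectors are orthonormal and orthogonal to every $g_k$. Also $\langle v_l,p_{l'}\rangle$ equals $\sigma/\sqrt{1+\lambda}$ if $l=l'$ and vanishes otherwise. Bessel's inequality gives $\sigma^2\|w\|^2\le(1+\lambda)\|V\|^2$. The $g_k$ are orthogonal with length at least 1, so

$$A(1)\|u\|\le\|V\|+C\sigma\|w\|\le C'\|V\|.$$

Therefore

$$\|u\|^2+\|w\|^2\le\Big(\frac{1+\lambda}{(1+2\lambda)\rho}+\frac{4C'^2}{\sqrt\rho}\Big)\|V\|^2.$$

The bracket is below $1/\rho$ for small $\rho$. For large $s$ the whole Gram spectrum again lies in a fixed compact subinterval of $(\rho,L)$.

We have shown that $N\ge KJ_0$. Hence

$$\liminf_{s\to\infty}\frac{N^*}s\ge\frac K{K+K_0}\cdot\frac1{\chi^2(1+2\lambda)(1+\lambda)\,\rho d}.$$

Choosing $\lambda$ small and then $K$ large makes this at least $(4-\epsilon)/(\rho d)$. ∎

For fixed $L$ we have $d\sim L^{1/L}\rho^{1-1/L}$ as $\rho\to0$, which gives (2).

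### 4.3 Logistic and Poisson Regression

The next theorem covers logistic, Poisson and Gaussian responses.

**Theorem 4.5** *Suppose that 0 is interior to the natural parameter space and $b''(0)>0$. Fix $\nu>1$, $c,\kappa>0$ and $\tau>3c/2$ with $c+\kappa+2\tau<1$. Let $s=\lceil n^c\rceil$ and $p=\lceil\exp(n^\kappa)\rceil$. Each family of examples constructed in Theorem 4.3 or 4.4 yields GLMs that satisfy A1–A3 for large $n$. With probability tending to 1, they obey that family's lower bound on $F$ or $N$, respectively, and EBIC does not stop ISLasso before step $N$.*

*Proof* Each example has $O(s)$ features in a space of dimension $O(s)$. Each feature is the sum of a bounded vector with at most $m+1$ nonzero coordinates and a vector of length $O(s^{-1/2})$. Its $\ell_1$ norm is therefore bounded. Embed the features in $\mathbb R^n$ by the orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/n}$ in absolute value, and multiply by $\sqrt n$. The resulting columns have bounded entries.

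Multiply the coefficients by $\sqrt s\,n^{-\tau}$. The nonzero ones then have exact order $n^{-\tau}$. On the paths described above, the winning noiseless index is at least a constant times $n^{-\tau}$. It exceeds by a fixed factor the index of every feature that would depart from the described order.

Complete the design with columns of signs. By Hoeffding's inequality they can be chosen so that each has normalized inner product $O(n^{(\kappa-1)/2})$ with every other column. Since $sn^{(\kappa-1)/2}\to0$, Conditions A1 and A2 hold. On the described paths, the noiseless residual is a combination of the original features with coefficients of $\ell_1$ norm $O(sn^{-\tau})$. The added features thus have noiseless indices $o(n^{-\tau})$.

Work on the event (3), and let $|T|\le\bar s$. Consider vectors $u$ supported on $T$ with $\|u\|\le C_1\sqrt s\,n^{-\tau}$. They satisfy $\|Xu\|_\infty=O(sn^{-\tau})\to0$, and so does $\beta$. On this ball the curvature of $-l_n$ is at least $\rho b''(0)/2$. The gradient at 0, restricted to $T$, has norm $O(\sqrt s\,n^{-\tau})$. For a large constant $C_1$, the estimate $\widehat\beta(T)$ therefore exists and lies in the ball. This proves A3.

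Taylor expansion at 0 now gives

$$Y-b'(X\widehat\beta(T))=b''(0)X(\beta-\widehat\beta(T))+e,\qquad\|X^{\mathrm T}e\|_\infty/n=O(sn^{-2\tau}+n^{(\kappa-1)/2}).$$

The left side of the first equation is orthogonal to $X(T)$, so in $U(T,j)$ we may replace $X_j$ by its unweighted residual on $X(T)$. For $|T|<\bar s$, that residual is a combination of columns with coefficients of $\ell_1$ norm $O(\sqrt s)$. Also $I(T,j)=(b''(0)+o(1))\|\widetilde x_j\|^2$. Writing $\eta^0$ for the noiseless index, we obtain, uniformly in $T$ and $j$,

$$\eta(T,j)=(1+o(1))\eta^0(T,j)+O\big(s^{3/2}n^{-2\tau}+\sqrt s\,n^{(\kappa-1)/2}\big).$$

The last term is $o(n^{-\tau})$. So ISLasso follows the noiseless path, up to the order within groups. The assertion about EBIC is part of Theorem 3.4. ∎

## 5 Summary and Conclusions

Without Condition C1 of [2], the worst-case screening time of ISLasso in the noiseless linear model has order $s/(\rho d)$ for large $s$, with constant 4 as $\rho\to0$. Under the conditions of Theorems 3.4 and 4.5 the same order holds in GLMs, and EBIC retains every irrelevant feature collected along the way.

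It is suggested after Proposition 3.1 of [2] that features highly correlated with the selected ones are unlikely to be chosen. In our examples, all but boundedly many irrelevant features on the described paths have squared multiple correlation close to $1-d$ with their predecessors. Their small partial information is the reason they are chosen. Ranking by the score alone restores the bound (1) in the noiseless model.

The lower bounds are asymptotic in $s$, and we have not quantified how large $s$ must be. We have not determined the exact constant for $N^*$ at fixed $\rho$, or for $F^*$ outside the range of Theorem 4.3. We do not claim that the factor $\nu^4$ in Theorem 3.4 is sharp.
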